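# Sorting versus Routing: Tight Randomized Bounds on Known Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang, Huang, and Su (PODC 2024) gave deterministic CONGEST algorithms that answer routing and sorting queries on a $\phi$-expander in $\mathrm{poly}(\phi^{-1})\log^{O(1/\epsilon)}n$ rounds after preprocessing. They also showed that sorting costs at most $O(\log n)$ times as much as routing. We determine how far the query time and this factor can be lowered on bounded-degree graphs, when the algorithm may use randomness and may learn the topology in advance.

In this setting, keys of $O(\log n)$ bits can be sorted on *every* connected graph in $O(R+\log n)$ rounds with high probability. Here $R$ is the congestion plus dilation needed to route the worst permutation offline. Every store-and-forward algorithm for either problem needs $\Omega(R)$ rounds. For such algorithms, both problems therefore have query complexity $\Theta(R)$ on each bounded-degree graph. On $\phi$-expanders with $L\deg(v)$ tokens per vertex, our bound is $O(L\phi^{-1}\log n)$. Subdivided expanders give a matching store-and-forward lower bound for $\phi\ge n^{-1+\Omega(1)}$.

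We also treat shorter preprocessing. Suppose that a store-and-forward router takes $T$ rounds per unit of load. After $O(n^{\epsilon}T\log n)$ rounds, we can sort $L$ tokens per vertex in $O(\epsilon^{-1}(L+\log n)T)$ rounds with high probability.

## 1 Introduction

In the CONGEST model, the vertices of a connected graph $G=(V,E)$ communicate in synchronous rounds. In each round, an edge carries $O(\log n)$ bits in each direction, where $n=|V|$. Vertices have distinct IDs of $O(\log n)$ bits, and local computation is free. We write $D$ for the diameter. A *$\phi$-expander* is a graph of conductance at least $\phi$.

Suppose that each vertex $v$ has $L_v\ge1$ *slots*, with $N=\sum_vL_v\le\mathrm{poly}(n)$. Each slot holds at most one token of $O(\log n)$ bits.

- In the *routing* problem, each token must reach a given destination, and at most $L_v$ tokens are addressed to $v$.
- In the *sorting* problem, each token has an integer key in $[0,\mathrm{poly}(n)]$. The tokens must be rearranged among the slots so that the keys are nondecreasing in the order of the vertex IDs.

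When all $L_v$ equal $L$, we speak of *load* $L$.

Ghaffari, Kuhn, and Su [GKS17] introduced routing on expanders as a CONGEST primitive. It was accelerated in [GL18] and derandomized in [CS20]. Chang, Huang, and Su [CHS24] obtained a deterministic tradeoff between preprocessing and query time, for both routing and sorting. They also proved that the two problems reduce to each other with logarithmic overhead.

This leaves two questions. What is the smallest query time that preprocessing can achieve? And is there a network on which sorting is really a logarithmic factor slower than routing?

### 1.1 Our Contribution

The *quality* of a set of paths is its congestion plus its dilation. The *routing number* $R$ is the least integer such that every permutation of the slots is realized by paths of quality at most $R$. In particular, $R\ge D$.

An algorithm is *store-and-forward* if every token travels along a walk and at most one token crosses each edge in each direction per round. Its other messages may have any content.

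**Theorem 1.1.** *Let $G$ be any connected graph, with any numbers of slots as above. After $O(|E|)$ rounds of preprocessing, a randomized store-and-forward algorithm answers each sorting or routing query in $O(R+\log n)$ rounds with high probability.*

So in this setting, no bounded-degree network separates the two problems.

**Corollary 1.2.** *On every graph, a store-and-forward algorithm for routing or sorting needs at least $R/3$ rounds, whatever its preprocessing. Hence, on every bounded-degree graph of known topology, both problems have randomized store-and-forward complexity $\Theta(R)$.*

*Proof.* Every permutation of the slots is a routing instance. It is also a sorting instance with $N$ distinct keys. A successful execution of $t$ rounds gives walks of congestion at most $2t$ and dilation at most $t$, so $R\le3t$. Bounded degree implies $R\ge D=\Omega(\log n)$, so Theorem 1.1 gives the upper bound. ∎

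On expanders, this locates the limit for the query time of [CHS24].

**Corollary 1.3.** *Let $L_v=L\deg(v)$.*

1. *On every $\phi$-expander, the query time in Theorem 1.1 is $O(L\phi^{-1}\log n)$.*
2. *For every integer $k\ge1$ and every large even $n_0$, there is a graph with $\Theta(kn_0)$ vertices, maximum degree $3$, and conductance $\Omega(1/k)$ with the following property. Both problems need $\Omega(Lk\log n_0)$ rounds for store-and-forward algorithms, and $\Omega(k\log n_0)$ rounds for arbitrary algorithms.*

In particular, on every known bounded-degree graph of constant conductance, one token per vertex can be sorted in the optimal $O(\log n)$ rounds. The same tools extend Ranade's shared-memory emulation [Ran91] from butterflies to all networks.

**Corollary 1.4.** *After the preprocessing of Theorem 1.1, each step of a priority CRCW PRAM with $N$ processors and $\mathrm{poly}(n)$ cells of $O(\log n)$ bits can be simulated in $O(R+\log n)$ rounds with high probability.*

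Our second theorem does not require learning the topology. It makes the logarithmic overhead of [CHS24, Lemma F.1] additive in the load.

**Theorem 1.5.** *Suppose that, for every $h$ and every assignment of IDs, a store-and-forward algorithm routes load $h$ on $G$ in $hT$ rounds with high probability. Let $0<\epsilon\le1$. After $O(n^\epsilon T\log n)$ rounds of randomized preprocessing, each sorting query of load $L$ takes $O(\epsilon^{-1}(L+\log n)T)$ rounds with high probability.*

In the opposite direction, [CHS24, Lemmas F.2 and F.3] route with $O(1)$ calls to a comparison-based sorter, or with $O(\log_{L+1}n)$ calls to an arbitrary one. The distinction is unnecessary.

**Proposition 1.6.** *Routing with load $L$ reduces deterministically to $O(1)$ calls to any sorting algorithm with load at most $2L$, plus $O(D)$ rounds.*

Our lower bounds are elementary. The work lies in showing that they are attained, which rules out any stronger lower bound in this setting. Our sorting algorithms are randomized and use the digits of the keys. We do not settle the deterministic overhead, and we do not obtain query time $O(R+\log n)$ from $n^\epsilon$ rounds of preprocessing.

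### 1.2 Previous Results and Key Challenges

**Simulating a Sorting Network.** The standard method for a general graph routes each of the $O(\log n)$ layers of the AKS network [AKS83]; see [BRS16, SV19, CHS24]. On a bounded-degree graph of constant conductance, a fixed permutation takes $O(\log n)$ rounds [LR99, LMR94], so sorting takes $O(\log^2n)$ rounds.

If each processor holds $h$ tokens, then $O(\log n/\log(h+1))$ communication steps suffice [Goo99]. However, collecting $h$ tokens at a vertex of bounded degree takes $\Omega(h)$ rounds. On such expanders, this saves only a factor of $O(\log\log n)$. Logarithmic-time randomized sorting is known for special networks such as the cube-connected cycles and the butterfly [RV87, LMRR94].

**Challenge I – Stability.** Radix sort with base $N$ needs only $O(1)$ passes. In each pass, every token must count the *earlier* tokens with the same digit. This is the multiprefix operation of Ranade, Bhatt, and Johnsson [RBJ88].

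In a butterfly, each digit has its own combining tree, and all these trees order their leaves in the same way. In a general graph, trees that spread the load need not agree on any order. A binary tree built over a prescribed order has $\log n$ levels, and each level may cost a full routing step.

**Challenge II – Scheduling.** The trees in use depend on the query, so they must be scheduled online. For congestion $C$ and depth $d$, random delays take $O(C+d\log n)$ rounds, which restores the factor we want to remove.

For paths, $O(C+d+\log^{1+\delta}n)$ rounds suffice online [OR97]. For trees, schedules of length $O(C+d)$ need not exist, and the general upper bound of [HHW21] is $O(C+d+\log^2n)$. The growing-rank protocol of Meyer auf der Heide and Vöcking [MV99] achieves $O(C+d+\log n)$ for shortest paths. But the congestion of shortest paths can be much larger than $R$.

### 1.3 Our Approach

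**Moving the Requests to the Tree.** We let the trees disagree. Each digit chooses a random tree. One routing step then places its requests so that their input order becomes the depth-first order of that tree, up to a random cyclic shift. The shift makes the location of each request uniform, which keeps the expected congestion low.

**Stations.** If this were done slot by slot, a run of equal digits could land behind one narrow cut, and several runs could choose the same cut. We therefore first combine $\Theta(R+\log n)$ slots into a *station*. Each digit sends at most one request to any station, so the loads are concentrated.

**Making Good Paths Shortest.** Linear programming duality gives edge lengths under which a flow of low congestion uses only shortest paths. At least half of the candidate stations are close to one another in this metric, and we keep only those. We then extend the analysis of [MV99] to weighted shortest-path trees with combining.

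## 2 Preliminaries

Put $W=R+\lceil\log_2n\rceil$. *With high probability* (w.h.p.) means with probability at least $1-n^{-c}$, for any desired constant $c$. We number the slots $0,\dots,N-1$ in order of vertex ID.

**Fixed Paths.** We use the theorem of Leighton, Maggs, and Rao.

**Fact 2.1** ([LMR94]). *Every set of simple paths of quality $Q$ has a store-and-forward schedule of length $O(Q)$.*

**Shared Randomness.** A random element of a set $\Omega$ is *nearly uniform* if each outcome has probability at most $2/|\Omega|$.

**Fact 2.2.** *Let $|\Omega|\le\mathrm{poly}(n)$. In $O(s+D)$ rounds, the vertices can agree on a random function from $O(\log n)$-bit names to $\Omega$ whose values are nearly uniform and $s$-wise independent.*

*Proof.* Take a prime of polynomial size that exceeds both $|\Omega|$ and the number of names. One vertex broadcasts a random polynomial of degree less than $s$ over this prime field. Reduce its values modulo $|\Omega|$. ∎

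**Fact 2.3.** *Let $X$ be a sum of $k$-wise independent indicators with $\mathbb EX\le\mu$, where $k\ge2e\mu$. Then $\Pr[X\ge k]\le2^{-k}$.*

*Proof.* A union bound over sets of $k$ indicators gives $\mu^k/k!\le(e\mu/k)^k$. ∎

## 3 The Shortest-Path Backbone

A *backbone* consists of stations $0,\dots,u-1$, edge lengths $\ell_e\ge1$, and a multiset $\mathcal F$ of $\mathrm{poly}(n)$ rooted trees in $G$. Each station is hosted by a vertex, and a vertex may host several stations. Every tree contains all the hosts. Put $w=\lceil N/u\rceil$. We require the following.

**Property 3.1.**

1. *We have $w\le4W$. There are paths of quality $O(W)$ that join each slot $i$ to station $\lfloor i/w\rfloor$.*
2. *In each tree of $\mathcal F$, every path from the root is an $\ell$-shortest path of $G$ and has $\ell$-length at most $40W$.*
3. *Fix an edge $e$ and choose a tree uniformly from $\mathcal F$. The expected number of stations whose path to the root uses $e$ is at most $21$.*

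**Theorem 3.2.** *Every connected graph has a backbone satisfying Property 3.1. All vertices can agree on one in $O(|E|)$ rounds.*

*Proof.* In $O(|E|)$ rounds, every vertex learns the graph, the IDs, and the numbers $L_v$. All vertices can then run the same local computation, so it suffices to prove existence. If $N<W$, use one station and the one-vertex tree. Assume from now on that $N\ge W$.

**Blocks.** List the slots in depth-first preorder of a BFS tree. Cut the list into $p=\lfloor N/W\rfloor$ consecutive blocks, each of size at least $W$. The first $W$ slots of a block are its *ports*, and the vertex of its first slot is its *hub*.

Join each port to its hub through the BFS tree. These paths have at most $2D\le2W$ edges. A tree edge separates an interval of the list from the rest, so at most two blocks use it. The congestion is therefore at most $2W$.

**A Flow of Constant Congestion.** Fix a shift $k\in\mathbb Z_p$. Send the $j$-th port of block $a$ to the $j$-th port of block $a+k$, using paths of quality at most $R$. Extend these paths to the hubs at both ends. The resulting walks have congestion at most $5W$ and dilation at most $5W$.

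Give each walk weight $1/(pW)$ and sum over all $k$. We obtain a flow $f^0$ that sends $1/p$ between the hubs of each ordered pair of blocks, and
$$f^0_e\le5\quad\text{for all }e,\qquad\sum_ef^0_e\le5pW .$$

**The Lengths.** Among the flows with these demands and with $f_e\le10$ on every edge, let $f$ minimize $\sum_ef_e$. Let $y_e\ge0$ be optimal dual variables for the capacity constraints. Define
$$\ell_e=1+y_e,\qquad Y=\sum_ey_e,\qquad S=\frac1p\sum_{a,b}\mathrm{dist}_\ell(a,b),$$
where distances between blocks are measured between their hubs.

By complementary slackness, $f$ uses only $\ell$-shortest paths. By strong duality, $S-10Y=\sum_ef_e\ge0$. Evaluating the lengths on $f^0$ gives
$$S\le\sum_e\ell_ef^0_e\le5pW+5Y\le5pW+S/2 .$$
Thus $S\le10pW$, so the average distance over the $p^2$ pairs is at most $10W$.

**The Stations.** Some block has average distance at most $10W$ to all blocks. By Markov's inequality, at least $p/2$ blocks lie within distance $20W$ of it. These blocks are the stations, hosted at their hubs. Their pairwise distances are at most $40W$.

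Since $u\ge p/2$ and $N<2pW$, we have $w\le4W$. For each station $a$, assign the slots $i$ with $\lfloor i/w\rfloor=a$ to the ports of $a$, at most four to a port. The whole assignment is a union of four partial permutations of the slots. Route these, and append the paths from ports to hubs. This proves item 1.

**The Trees.** Fix a station $r$. Let $f^r$ be the part of $f$ that goes from $r$ to the stations, directed away from $r$. Each of its arcs increases the distance from $r$ by exactly its length.

Every vertex with positive inflow independently chooses an incoming arc, with probability proportional to the flow on it. The chosen arcs form a shortest-path tree that contains all the hosts. Each of its vertices lies on a shortest path from $r$ to a station, so item 2 holds.

For a non-root vertex $v$, let $X_v$ be the number of stations in its subtree. Let $c_v$ be the number of stations hosted at $v$, and let $\mathrm{in}(v)$ be its inflow. We claim that $\mathbb EX_v=p\cdot\mathrm{in}(v)$. For any $v'$, the value $X_{v'}$ is independent of the arc chosen by $v'$. Induction in order of decreasing distance, followed by flow conservation, gives
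$$\mathbb EX_v=c_v+\sum_{v':\,f^r_{vv'}>0}\frac{f^r_{vv'}}{\mathrm{in}(v')}\,\mathbb EX_{v'}=c_v+p\sum_{v'}f^r_{vv'}=p\cdot\mathrm{in}(v).$$
Consequently, an edge $e$ is used by $pf^r_e$ stations in expectation. For a uniformly random station $r$, this expectation is at most $(p/u)f_e\le20$.

Finally, let $\mathcal F$ consist of $u^2\lceil\log_2n\rceil$ independent samples. Each count lies in $[0,u]$. By Hoeffding's inequality, the average for a fixed edge exceeds $21$ with probability less than $n^{-2}$. Hence some choice of $\mathcal F$ satisfies item 3. ∎

## 4 Reducing to Tasks on the Stations

Station $\lfloor i/w\rfloor$ *owns* position $i$, for $0\le i<N$. All messages, names, and values below have $O(\log n)$ bits.

**Definition 4.1 (Task 1).** Each position holds one token. Rearrange the tokens so that their keys are nondecreasing.

**Definition 4.2 (Task 2).** Each station is the source of at most $h$ messages and the destination of at most $h$ messages. Deliver them.

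**Definition 4.3 (Task 3).** Each station holds at most $h$ *requests* $(g,x)$, with distinct group names $g$ and integer values $x$. A request at station $a$ must learn the total value of its group. It must also learn the sum of the values in its group at stations $a'<a$.

We call $h$ the load of the task. The next lemma is the classical reduction from radix sort to multiprefix.

**Lemma 4.4.** *Task 1 reduces to $O(1)$ instances of Task 2 and Task 3 with load $w$.*

*Proof.* Keys have $O(1)$ digits in base $N$, so it suffices to sort stably by one digit. Let $n_{a,g}$ be the number of tokens with digit $g$ at station $a$.

1. Station $a$ submits $(g,n_{a,g})$ to Task 3 for each digit $g$ that it holds. It learns $b_{a,g}=\sum_{a'<a}n_{a',g}$ and the total $n_g$. The unique submitting station with $b_{a,g}=0$ is the *leader* of $g$.
2. The leader sends $n_g$ to the owner of position $g$.
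3. Each station adds up the counts it received. One instance of Task 3, with a single group, gives the prefix sums of these numbers. The owner of position $g$ computes $o_g=\sum_{g'<g}n_{g'}$ and returns it to the leader.
4. The leader submits $(g,o_g)$, and every other station holding digit $g$ submits $(g,0)$. They all learn $o_g$ as the group total.
5. The $k$-th token with digit $g$ at station $a$, counting from zero, moves to position $o_g+b_{a,g}+k$.

In every exchange, a station sends at most $w$ messages and receives at most $w$ messages. ∎

## 5 Core Tool: Scheduling on Shortest-Path Trees

**Definition 5.1.** A *job* $j$ has a name, a set of requests, and a random choice $\omega_j$. The choice determines a tree of $\mathcal F$, with root $r_j$, and a station for each request $z$. Let $P_z$ be the tree path between that station and $r_j$.

The paths of a job are all directed *upward* (toward the root) or all directed *downward*. The job sends at most one message along each edge of their union. Each message is either ready at the start, or becomes ready when a message of the same job arrives at the tail of its edge.

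Let $C\ge1$ be an integer such that, when every $\omega_j$ is uniform,
$$\sum_z\Pr[e\in P_z]\le C\qquad\text{for every edge }e .\tag{1}$$
The sum ranges over the requests of all jobs.

**The Protocol.** Put $\Gamma=16C$ and $Z=\Gamma+40W$. Job $j$ draws an offset $\beta_j\in\{0,\dots,\Gamma-1\}$. Define
$$\psi_j(v)=\begin{cases}40W-\mathrm{dist}_\ell(v,r_j)&\text{for an upward job,}\\ \mathrm{dist}_\ell(v,r_j)&\text{for a downward job.}\end{cases}$$
A message of job $j$ that leaves $v$ has *rank* $\beta_j+\psi_j(v)$, which lies in $[0,Z)$. In each round, each directed edge sends its ready message of least rank. Ties go to the smaller job name.

We use two properties of $\psi_j$. It is $1$-Lipschitz for $\mathrm{dist}_\ell$. By Property 3.1(2), it also increases by exactly $\ell_e$ along each edge $e$ used by the job.

**Lemma 5.2.** *Suppose that the pairs $(\omega_j,\beta_j)$ are nearly uniform and $s$-wise independent. With probability at least $1-2|E|\cdot4^Z2^{-s}$, the protocol finishes within $s+Z$ rounds. In particular, for a suitable $s=O(C+W)$, it finishes in $O(C+W)$ rounds w.h.p.*

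*Proof.* **Tracing a Delay.** Consider a message sent in round $\tau\ge2$. We pass to a message sent in round $\tau-1$ in one of two ways.

- *Move.* The message was not ready in round $\tau-1$. We pass to the message of the same job whose arrival made it ready. The tail moves back across one edge $e$, and the rank drops by $\ell_e\ge1$.
- *Switch.* The message was ready in round $\tau-1$. We pass to the message that its edge sent instead. The tail stays fixed, and the pair (rank, job name) decreases lexicographically.

A trace contains fewer than $Z$ moves. If some message is sent after round $s+Z$, its trace therefore contains at least $s$ switches.

**No Job Returns.** Suppose that the trace switches away from job $j$ at tail $v$, and later switches back to $j$ at tail $v'$. The moves in between lower the rank by at least $\mathrm{dist}_\ell(v,v')$. However, the total drop is
$$\psi_j(v)-\psi_j(v')\le\mathrm{dist}_\ell(v,v').$$
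So every switch in this part of the trace preserves the rank, and hence strictly lowers the job name. The name cannot then return to $j$, a contradiction.

**Witnesses.** The stretch of the trace spent in one job lies on a single path $P_z$. For an upward job, take a path containing the edge of the stretch used earliest. For a downward job, take a path containing the edge used latest.

For the first $s$ jobs of the trace, indexed by $i=1,\dots,s$, record:

- such a request $z_i$;
- the directed edge $e_i$ at which the trace enters the job;
- the number $k_i$ of moves made in the job;
- the integer part $\rho_i$ of the rank of the job at $e_i$.

The requests belong to distinct jobs. The edge $e_{i+1}$ lies $k_i$ places before $e_i$ on $P_{z_i}$. Moreover, $\sum_ik_i\le Z$ and $Z>\rho_1\ge\dots\ge\rho_s\ge0$.

There are $2|E|$ choices for $e_1$. There are at most $\binom{s+Z}{s}\le2^{s+Z}$ choices for each of the sequences $(k_i)$ and $(\rho_i)$. Fix all of these, and sum the probability of a witness over $z_1,\dots,z_s$.

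Each term involves only $s$ jobs, so we may treat their choices as fully independent. The choices of the first $i-1$ jobs determine $e_i$. For a request $z_i$ in a new job $j$, and a given $\omega_j$, at most one value of $\beta_j$ produces $\rho_i$. By near uniformity and (1), the sum over $z_i$ of the conditional probabilities is at most $2C/\Gamma=1/8$.

Summing out $z_s,\dots,z_1$ in this order, we find that a witness exists with probability at most $2|E|\cdot4^{s+Z}8^{-s}$, as claimed. ∎

The existence of a witness depends only on the paths and the offsets. The lemma thus holds for every rule that decides which arrival makes a message ready.

## 6 Solving Task 2 and Task 3 using the Backbone

In this section $h=O(W)$. Each instance of a task draws a fresh shared function by Fact 2.2, with independ parameter $s=O(W)$. This takes $O(W)$ rounds. A message carries its job name, from which any vertex can compute the tree and the ranks.

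### 6.1 Exchanging Messages

**Lemma 6.1.** *Task 2 can be solved in $O(W)$ rounds w.h.p.*

*Proof.* We use two-phase routing [VB81]. Each message is its own job and chooses a tree from $\mathcal F$. It travels upward from its source to the root, and then downward to its destination. By Property 3.1(3), each phase satisfies (1) with $C=21h$. Apply Lemma 5.2 to both phases. ∎

### 6.2 Computing the Prefix Sums

**Lemma 6.2.** *Task 3 can be solved in $O(W)$ rounds w.h.p.*

*Proof.* For each tree in $\mathcal F$, fix a depth-first order of the stations, with *places* $0,\dots,u-1$. The stations in any subtree occupy an interval of places.

Each group $g$ is a job. Its choice $\omega_g$ consists of a tree $\mathcal T_g\in\mathcal F$ and a shift $\theta_g\in\{0,\dots,u-1\}$. For a request of $g$ at station $a$, its *proxy* is the station at place $(a+\theta_g)\bmod u$ of $\mathcal T_g$. The request is *wrapped* if $a+\theta_g\ge u$.

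**Reaching the Proxies.** A group sends at most one request to any given proxy. Each of the at most $uh$ requests goes to that proxy with probability at most $2/u$. By Fact 2.3, every proxy is assigned $O(h+\log n)=O(W)$ requests w.h.p. We deliver the requests by Lemma 6.1, using fresh randomness.

**Sweeping the Trees.** When $\omega_g$ is uniform, the proxy of a request is uniform given the tree. Its path to the root therefore uses any fixed edge with probability at most $21/u$. So (1) holds with $C=21h$. We run three sweeps.

1. *Mark, upward.* A non-root vertex sends one mark for $g$ to its parent as soon as it holds a request of $g$ or receives a mark for $g$. After this sweep, every vertex knows which of its children have requests of $g$ in their subtrees.
2. *Add, upward.* Once a marked non-root vertex has heard from all these children, it sends two sums to its parent. They are the total wrapped value and the total unwrapped value in its subtree.
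3. *Distribute, downward.* Each marked child receives the two totals of the whole group. It also receives the two sums over the places that precede its subtree.

Each sweep satisfies Definition 5.1, so it takes $O(W)$ rounds w.h.p.

**Reading Off the Answers.** Consider a request that came from station $a$. If it is unwrapped, the requests of its group from stations $a'<a$ are exactly the unwrapped ones at earlier places. If it is wrapped, they are all the unwrapped ones, together with the wrapped ones at earlier places.

In both cases, the proxy knows the required prefix sum and the group total. It returns them by Lemma 6.1. ∎

### 6.3 The Analysis of Round Complexity

*Proof of Theorem 1.1.* The preprocessing computes a backbone and a schedule, by Fact 2.1, for the paths of Property 3.1(1).

To sort, fill the empty slots with dummy tokens whose key exceeds all real keys. Use the schedule to move the token in slot $i$ to position $i$. Solve Task 1 by Lemmas 4.4, 6.1, and 6.2. Then run the schedule backward and discard the dummies. There are $O(1)$ stages, each taking $O(W)$ rounds w.h.p.

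To route, move the tokens to the stations in the same way. Run only steps 1 and 5 of Lemma 4.4, taking $g$ to be the destination. For $o_g$, use the number of the first slot of $g$, which every vertex knows. Each token obtains a distinct position belonging to its destination, and the reversed schedule delivers it. ∎

*Proof of Corollary 1.4.* Place the PRAM processors at the positions in priority order. Store cell $g$ at station $H(g)$, where $H$ is drawn once by Fact 2.2 with a sufficiently large $s=O(W)$.

In each step, a station first merges its accesses to the same cell. Task 3 with all values equal to $1$ identifies the first station that accesses each cell. This station performs the access by Task 2. For a read, it shares the result as a group total in Task 3.

The accesses of the PRAM do not depend on $H$. By Fact 2.3, each station therefore serves $O(W)$ distinct cells w.h.p. Reads and writes are handled one after the other, in $O(W)$ rounds in total. ∎

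## A The Routing Number of Expanders

*Proof of Corollary 1.3.* **Upper Bound.** Leighton and Rao [LR99] proved the following. In a bounded-degree graph with $n$ vertices and edge expansion $\psi$, every permutation of the vertices has paths of quality $O(\psi^{-1}\log n)$.

Replace each vertex $v$ of $G$ by a bounded-degree expander on $\deg(v)$ vertices, one for each incident edge. The resulting graph has edge expansion $\Omega(\phi)$ [CS20, Appendix C]. By König's edge-coloring theorem, a permutation of the slots splits into $L$ permutations of the new vertices. Route them and contract the small expanders. This gives $R=O(L\phi^{-1}\log n)$.

**Lower Bound.** We use the standard distance argument. Take a cubic graph on $n_0$ vertices with constant expansion, and replace each edge by a path of $k$ edges.

Consider a cut with $b$ edges. Expansion implies that one side contains only $O(b)$ original vertices. Every path that meets this side either ends at one of these vertices or contains a cut edge. So this side has $O(kb)$ vertices, and the conductance is $\Omega(1/k)$.

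A ball of radius $\frac k2\log_2n_0$ contains $O(k\sqrt{n_0})$ vertices, and hence an $o(1)$ fraction of the slots. The diameter is therefore $\Omega(k\log n_0)$, which bounds every algorithm.

Also, a uniformly random permutation of the $N=2L|E|$ slots has expected total distance $\Omega(Nk\log n_0)$. Dividing by $|E|$ shows that some permutation forces congestion $\Omega(Lk\log n_0)$. Apply Corollary 1.2. ∎

## B Sorting without Learning the Topology

We prove Theorem 1.5. We have $D\le T$. We may assume that $T=O(n)$, because a BFS tree provides such a router. Put
$$m=\lceil n^\epsilon\rceil,\qquad h=L+\lceil\log_2n\rceil,\qquad q=\Theta(\log n),$$
with a sufficiently large constant in $q$.

As in [CHS24, Lemma F.1], number the vertices along a BFS tree and simulate an AKS network on their IDs. In $O(T\log n)$ rounds, each vertex learns the rank of its ID. We use these ranks as names in $\mathbb Z_n$.

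Every vertex is a station, with $w=L$. The given router solves Task 2. By Lemma 4.4, it remains to solve Task 3 in $O(hT/\epsilon)$ rounds.

### B.1 Preprocessing

For each $k\in\{0,\dots,m-1\}$, route a token from every vertex $r$ to $r+k$. Each vertex records which tokens it holds after each round, and where they came from.

Fix $r$. We build a random tree whose nodes are pairs $(v,\tau)$, with $0\le\tau\le T$. If $\tau\ge1$ and some token of $r$ visits $(v,\tau)$, this node chooses one such token uniformly. Its parent is the node visited by that token at time $\tau-1$.

The root is $(r,0)$, and the *leaves* are the $m$ nodes $(r+k,T)$. We ignore nodes that have no leaf below them. We build $q$ independent trees for each $r$, indexed by pairs $(r,j)$.

**Lemma B.1.** *W.h.p., for each directed edge $e$, the root-to-leaf paths of all the trees cross $e$ at most $2qmT$ times in total.*

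*Proof.* Choose a uniform leaf in one tree of $r$. We claim that its ancestor in layer $\tau$ is distributed as the position, at time $\tau$, of a uniform token of $r$.

This holds for $\tau=T$. The ancestor in layer $\tau$ depends only on choices in later layers, and it chooses uniformly among its visitors. If the claim holds for $\tau$, the ancestor and its parent are thus distributed as the positions of a uniform token at times $\tau$ and $\tau-1$. The claim follows by induction.

Hence, with one tree per root, the expected number of crossings of $e$ equals the number of crossings in the $m$ runs. This is at most $mT$. The $nq$ trees contribute independent amounts in $[0,mT]$, with total mean at most $qmT$. By a Chernoff bound, the total exceeds $2qmT$ with probability at most $\exp(-q/3)$. Take a union bound over the edges. ∎

Next, number the leaves of each tree in depth-first order, using one upward and one downward sweep. In each layer, a directed edge belongs to at most $mq$ trees, so this takes $O(mqT)$ rounds.

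The leaf numbered $i$ in tree $(r,j)$ then sends its name to the *directory* vertex $r+i$. This is a routing instance of load $mq$. The whole preprocessing takes $O(n^\epsilon T\log n)$ rounds.

### B.2 Query

We allow a request $(g,i,x)$ to carry an explicit *index* $i$. The pairs $(g,i)$ are distinct, each vertex holds at most $h$ requests, and prefix sums are taken in order of index. Task 3 is the case in which the index is the name of the station.

**Lemma B.2.** *If all indices are less than $m$, the prefix sums and totals can be computed in $O(hT)$ rounds w.h.p.*

*Proof.* Put $\Gamma=\lceil hT/\log_2n\rceil$. Each group draws a tree $(r,j)$, a shift $\theta\in\mathbb Z_m$, and a delay $\delta\in\{0,\dots,\Gamma-1\}$. We use Fact 2.2 with a sufficiently large $s=O(h)$.

A request of index $i$ must reach the leaf numbered $(i+\theta)\bmod m$. It goes first to the directory of that leaf, and then to the leaf. In either step, a group sends at most one request to any vertex. A request reaches any given vertex with probability at most $2/n$. By Fact 2.3, both steps have load $O(h)$ w.h.p., so the router completes them in $O(hT)$ rounds.

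Now divide time into frames. A node in layer $\tau\ge1$ with requests of the group in its subtree sends its wrapped and unwrapped sums upward in frame $\delta+T-\tau$. Its children sent theirs in the preceding frame.

A group uses a directed edge at most once per frame. By Lemma B.1, the path of a uniform leaf of a uniform tree crosses that edge at most $2T/n$ times in expectation. The expected number of messages on the edge in one frame is therefore at most
$$2\cdot nh\cdot\frac{2T}{n}\cdot\frac1\Gamma\le4\log_2n .$$
By Fact 2.3, frames of $O(\log n)$ rounds suffice w.h.p. The sweep takes $O((\Gamma+T)\log n)=O(hT)$ rounds.

The downward sweep uses the reversed schedule. The leaves compute their answers as in Lemma 6.2 and return them through the router. ∎

Indices below $m^d$ are handled recursively.

1. Apply Lemma B.2 with group name $(g,\lfloor i/m\rfloor)$ and index $i\bmod m$. A second application, with all values equal to $1$, identifies the first request of each subgroup.
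2. This first request recurses with name $g$, index $\lfloor i/m\rfloor$, and the total of its subgroup as its value.
3. It shares its two answers with its subgroup, as group totals in two more applications. Each request adds the shared prefix sum to its own.

No vertex ever holds more than $h$ requests of one instance. Since $n\le m^{\lceil1/\epsilon\rceil}$, Task 3 takes $O(hT/\epsilon)$ rounds w.h.p. This proves Theorem 1.5. ∎

## C Routing from an Arbitrary Sorter

*Proof of Proposition 1.6.* We follow the meet-in-the-middle reduction of [CHS24, Lemma F.2], and replace its use of comparisons by prefix computations on a tree. Note that if every vertex submits exactly $k$ tokens to a sort of load $k$, then every vertex receives exactly $k$.

**Sorting along a Tree.** In $O(D)$ rounds, give the vertices numbers $\nu(v)\in\{0,\dots,n-1\}$ in depth-first preorder of a BFS tree. Sorting the keys $\nu(v)$ tells each vertex the rank of its ID.

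Repeat this sort with the ranks attached to the tokens. The vertex of rank $i$ now knows the rank of the vertex numbered $i$. After any sort in which all slots are full, one further sort can therefore move the $i$-th batch of tokens to the vertex numbered $i$. We call this *sorting along the tree*.

**Routing.** Pad every vertex to $L$ tokens, and sort along the tree by destination. Subtrees occupy intervals of this order. A segmented prefix count thus takes $O(D)$ rounds, and it gives the real tokens of each destination distinct serial numbers $k<L$.

Give such a token the key $(\text{destination},k,1)$, and give padding tokens a largest key. Each vertex $v$ creates $L$ envelopes with keys $(\mathrm{ID}(v),k,0)$, for $0\le k<L$. It stamps all of its $2L$ items with its rank.

Sort along the tree again. Each real token now immediately follows its envelope. Put the token into the envelope, and leave a stamped placeholder behind. If the two lie on consecutively numbered vertices, use the tree path between them. These paths have congestion at most $2$, so this takes $O(D)$ rounds.

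A final sort by stamp returns every envelope to the vertex that created it. ∎
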